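# Bounds on the Update Time of Non-Adaptive Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nachin showed that deterministic $\ell_1/\ell_1$ recovery from $O(k\log(n/k))$ linear measurements forces an update to touch $\Omega(\log(n/k))$ counters. We prove this bound for all randomized non-adaptive streaming algorithms, linear or not, that use $O(k\log(n/k))$ words and succeed with probability $3/4$ on streams of length up to $n^{k\log(n/k)}$. We also show that the update time depends on the length of the stream. For $S$ words, where $(k\log n)^{30}\le S\le 2^{(\log n)^{1/3}}$, and streams of length $L\ge n$, the optimal number of non-adaptive cell probes per update is
$$\Theta\left(\min\left\{\frac{\log n}{\log S},\ \sqrt{\frac{\log L}{\log S}}\right\}\right).$$
In particular, finding a heavy hitter in polylogarithmic space $S\ge\log^{30}n$, on streams of polynomial length, takes $\Theta(\sqrt{\log n/\log\log n})$ such probes. Throughout, words and signal entries have $O(\log n)$ bits.

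## 1 Introduction

How much of a compressed signal has to be rewritten when one coordinate changes? In a data stream, a vector $x\in\mathbb Z^n$ receives updates $x_i\leftarrow x_i+\Delta$, and an algorithm keeps a short summary of it. In the *stable sparse recovery problem*, the summary must yield a vector $\hat x$ with

$$\|x-\hat x\|_1\le C\cdot \mathrm{Err}_k(x),\tag{1}$$

where $\mathrm{Err}_k(x)$ is the $\ell_1$ distance from $x$ to the nearest $k$-sparse vector. In the closely related *heavy hitter problem*, it must yield an index $i$ with $|x_i|\ge\|x\|_\infty-\|x\|_1/2$.

The usual summary is a sketch $Ax$. An update then costs as much as the number of nonzero entries in a column of $A$. There are suitable matrices with $O(k\log(n/k))$ rows and column sparsity $O(\log(n/k))$ [BGI+08], and this number of rows is optimal [DIPW10]. Motivated by update time, Nachin [Nac10] proved that the column sparsity is then optimal too for deterministic recovery. He conjectured the same for randomized recovery.

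Column sparsity says nothing about summaries that are not linear. Larsen, Nelson and Nguyen [LNN15] therefore studied *non-adaptive* algorithms. These may store anything, but the cells touched by an update depend only on the updated index and on random coins. For heavy hitters in polylogarithmic space, they proved a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ probes when the failure probability is $1/\mathrm{poly}(n)$, and asked whether the nearly logarithmic upper bounds are optimal. At constant failure probability their bound is a constant.

**Our main result is a lower bound for all non-adaptive algorithms at constant failure probability.** On long streams it matches the column sparsity of the best sketches. On short streams it is weaker, and in a range of space bounds we match it with a nonlinear algorithm. In that range, on streams of polynomial length, the optimal update time is the square root of what linear sketches need.

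### 1.1 Formal definitions and results

Logarithms are to base 2, and $\Lambda=\log\lfloor n/k\rfloor$.

**Definition 1.** A *stream* is a sequence of integer updates $(i,\Delta)$, applied to $x=0$, during which $\|x\|_\infty\le n^6$. It is *strict* if $x\ge0$ at all times.

**Definition 2** ([LNN15]). A *non-adaptive algorithm* with space $S$ and update time $t\ge1$ has $S$ cells of $w$ bits, where $\log n\le w=O(\log n)$. It tosses its coins before the stream starts and may consult them for free. The coins assign to each index $i$ a set of at most $t$ cells. An update $(i,\Delta)$ reads these cells and rewrites them in an arbitrary way. The answer is computed from the coins and the final memory. The algorithm *solves* a problem on a family of streams if, for each stream in the family, its answer is correct with probability at least $3/4$.

This is a cell probe model, so computation is free. Constants below may depend on $C$ and on the bound for $w/\log n$.

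**Theorem 1.** *Fix $C\ge1$. There are constants $c,\kappa>0$ such that the following holds for $n\ge\kappa k$ and $L\ge n^6$. Suppose a non-adaptive algorithm with space $S$ and update time $t$ solves (1) on all strict streams of length at most $L$. Let $q=\min\{kt,S\}$ and $\ell=\log(2S/q)$. Then*
$$q\ \ge\ c\cdot\min\left\{\frac{k\Lambda}{\ell},\ \sqrt{\frac{k\Lambda\log L}{\ell\log n}}\right\}.$$
*The bound for $k=1$ also holds for the heavy hitter problem.*

**Corollary 1.** *If in addition $S=O(k\log(n/k))$ and $L\ge n^{k\log(n/k)}$, then $t=\Omega(\log(n/k))$.*

The sketches of [BGI+08] show that this is tight. For heavy hitters in $O(\log n)$ words, it gives $t=\Omega(\log n)$ on streams of length $n^{\log n}$. The next theorem shows that the second term in Theorem 1 cannot be removed.

**Theorem 2.** *Fix $C>1$. Let $n$ be large, $L\ge n$, and $(k\log n)^{30}\le S\le2^{(\log n)^{1/3}}$. The least update time of a non-adaptive algorithm with space $S$ that solves (1) on all streams of length at most $L$ is*
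$$\Theta\left(\min\left\{\frac{\log n}{\log S},\ \sqrt{\frac{\log L}{\log S}}\right\}\right).$$
*The same holds for strict streams and, with $k=1$, for the heavy hitter problem.*

A matrix with arbitrary real entries does not fit Definition 2. As a by-product, our key lemma also covers such matrices, which are the setting of Nachin's conjecture.

**Theorem 3.** *Fix $C\ge1$ and let $n\ge2^{40}k$. Let $A$ be a random real $m\times n$ matrix with at most $s$ nonzero entries per column. Suppose that, for each $x\in\mathbb R^n$, a measurable decoder given $(A,Ax)$ achieves (1) with probability at least $3/4$. Then $q=\min\{ks,m\}$ satisfies $q\log(2m/q)=\Omega(k\log(n/k))$. In particular, $m=O(k\log(n/k))$ implies $s=\Omega(\log(n/k))$.*

### 1.2 Our techniques

Group the $k$-sparse vectors into classes according to the cells they touch, as in [Nac10]. Take several vectors from one class and add them at geometrically decreasing scales, as in [DIPW10, LNN15]. A few cells cannot remember all of them, so the small vectors hide the large one. However, this input depends on the algorithm's coins. An input chosen independently of the coins almost never has this form, so an algorithm with constant failure probability can afford to fail on it.

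We therefore surround the signal with noise chosen independently of the coins, containing many random vectors at each smaller scale. Adding one more vector per scale, now from the signal's class, reveals very little information. Hence the independent noise hides the signal nearly as well as noise tailored to the algorithm. Doubling the number of noise vectors from one scale to the next avoids a loss of $\log\log n$.

This argument needs linearity. To obtain it, we first run the algorithm on a random prefix, which ends with vector $V$ and memory $\sigma$, and then add $x-V$. The answer is a function of $(\sigma,x-V)$, which is a linear image of $x$ plus independent noise. If the prefix is long enough, it contains by chance many batches of updates from a single class. We use these batches to show that the channel inherits the locality of the algorithm. This is where $L$ enters.

For the upper bound we buffer updates. Reading $t$ buffered updates and $t$ counters allows $t^2$ additions. A non-adaptive algorithm cannot choose which block to work on, so it lets the arriving indices choose at random. We arrange the buffers so that they fail with probability $S^{-\Omega(t^2)}$.

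### 1.3 Related work

The closest works are [Nac10] and [LNN15]. Column sparsity bounds for restricted isometries appear in [IR13, NN13]. Nakos and Song [NS19] point out the lack of useful update time bounds at constant failure probability. Alman and Yu [AY20] use buffering with *adaptive* probes to maintain heavy hitter sketches in $O(\log n)$ words and time $O(\log^{0.582}n)$. Thus non-adaptivity is needed in Corollary 1.

Random prefixes are used in reductions from streaming algorithms to linear sketches, such as [LNW14, HLY19]. Those reductions control space, whereas we must also control which cells are touched. We keep the prefix bounded using the binary tree mechanism from differential privacy [DNPR10, CSS11]. Lemma 1(b) is a form of the Kaimanovich–Vershik inequality [KV83]. Our buffers use hashing with a stash [KMW09], and Yeo [Yeo23] found a similar square-root tradeoff for cuckoo hashing.

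## 2 Properties of additive channels

An *additive channel* maps $x\in\mathbb Z^n$ to $Y(x)=\varphi(x)+\Xi$. Here $\varphi$ is a fixed linear map into a Euclidean space, and $\Xi$ is a random vector independent of the input. For independent, finitely supported random vectors $X,N\in\mathbb Z^n$, define the mutual informations
$$\Phi(X;N)=I\big(X;\,Y(X+N)\big),\qquad \Phi(X)=\Phi(X;0).$$

**Lemma 1.** *Let $X,X',N,N'$ be independent.*

*(a) $\Phi(X+X';N)=\Phi(X;X'+N)+\Phi(X';N)$.*

*(b) $\Phi(X;N+N')\le\Phi(X;N)$.*

*(c) Let $\mathcal P$ be a partition of the support of $X$. Let $p_P=\Pr[X\in P]$, and let $X^P$ be $X$ conditioned on lying in $P$. Then*
$$0\le\Phi(X;N)-\sum_Pp_P\,\Phi(X^P;N)\le\log|\mathcal P|.$$

*Proof.* In (a), the output $Y=Y(X+X'+N)$ depends on $(X,X')$ only through their sum. So the left side equals $I(X;Y)+I(X';Y\mid X)$, and in the last term we may subtract $\varphi(X)$ from $Y$. Part (b) is data processing, since one can add $\varphi(N')$ to the output. The difference in (c) is the mutual information between the output and the part containing $X$. □

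We now define the hard signals. Fix $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. Let $U$ be the set of zero-one vectors with a single one in each block and zeros elsewhere, so that $|U|=2^{k\Lambda}$. Given positive integers $T$ and $J$, put $D=32\lceil C+1\rceil T$. For $1\le j\le J$ let
$$N_j=\sum_{l=1}^{j-1}D^l\cdot\big(\text{a sum of }T2^{j-l}\text{ uniform elements of }U\big),$$
with all elements independent. Then
$$\|N_j\|_1\le kD^jT\sum_{d\ge1}(2/D)^d\le\frac{kD^j}{8(C+1)},\tag{2}$$
and likewise $\|N_j\|_\infty\le D^j$. The *hard signal* is $D^ju+N_j$, where $j\in[J]$ and $u\in U$ are uniform and independent of the noise.

**Lemma 2.** *(a) Let $x=D^ju+\nu$ with $\|\nu\|_1\le kD^j/(4(C+1))$. Any $\hat x$ satisfying (1) determines an element $\hat u\in U$ that agrees with $u$ in at least $3k/4$ blocks. For $k=1$, so does any correct heavy hitter.*

*(b) Let $\Lambda\ge40$. Suppose that such a $\hat u$ can be computed from the channel's output on the hard signal with probability at least $0.7$. Then $\sum_{j=1}^J\Phi(D^ju;N_j)\ge Jk\Lambda/2$.*

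*Proof.* (a) We have $\|\hat x-D^ju\|_1\le(C+1)\|\nu\|_1\le kD^j/4$. In each block choose a largest coordinate of $\hat x$. Every wrong choice contributes at least $D^j$ to this distance. For $k=1$ we have $\|\nu\|_1\le D^j/8$. A heavy hitter therefore has magnitude at least $(7/8-9/16)D^j>\|\nu\|_1$, and must be the support of $u$.

(b) A random block is guessed correctly with probability at least $0.525$. The blocks of $u$ are independent, so Fano's inequality, applied to each block and each $j$, bounds the sum below by $Jk(0.525\Lambda-1)\ge Jk\Lambda/2$. □

Let $\mathcal P$ be a partition of $U$ into *classes*, and let $p_P=|P|/|U|$. Define
$$Z^P=\sum_{l=1}^JD^lu_l,\qquad u_1,\dots,u_J\text{ independent and uniform in }P.$$
The following lemma is the key step. Note that its left side does not depend on the partition.

**Lemma 3.** *For every additive channel and every partition $\mathcal P$,*
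$$\sum_{j=1}^J\Phi(D^ju;N_j)\ \le\ J\log|\mathcal P|+\sum_Pp_P\,\Phi(Z^P)+\frac{\Phi(N_J)}{T}.$$

*Proof.* Fix $P$, and let $Z_j=\sum_{l\le j}D^lu_l$ be the partial sums of $Z^P$. By Lemma 1(a) and (b),
$$\begin{aligned}
\Phi(D^ju_j;N_j)&\le\Phi(Z_j;N_j)\\
&=\Phi(D^ju_j;Z_{j-1}+N_j)+\Phi(Z_{j-1};N_j)\\
&\le\Phi(Z_j)-\Phi(Z_{j-1})+\sum_{l<j}\Phi(D^lu_l;N_j).
\end{aligned}$$
Sum over $j$, average over $P$, and apply Lemma 1(c) on both sides. This gives
$$\sum_j\Phi(D^ju;N_j)\le J\log|\mathcal P|+\sum_Pp_P\Phi(Z^P)+\sum_{d=1}^{J-1}\sum_{l=1}^{J-d}\Phi(D^lu;N_{l+d}).$$

To bound the last term, fix $d$. Let $K_l$ be a sum of $T2^d$ independent uniform elements of $U$ at each of the scales $D,\dots,D^l$, and let $K_0=0$. In distribution, $N_{l+d}$ is $K_l$ plus an independent vector. Hence $\Phi(D^lu;N_{l+d})\le\Phi(D^lu;K_l)$.

Pass from $K_{l-1}$ to $K_l$ by adding one vector at a time. By Lemma 1(a) and (b), each of the $T2^d$ steps increases $\Phi$ by at least $\Phi(D^lu;K_l)$. Therefore
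$$\sum_{l=1}^{J-d}\Phi(D^lu;N_{l+d})\le\frac{\Phi(K_{J-d})}{T2^d}\le\frac{\Phi(N_J)}{T2^d}.$$
Summing over $d$ completes the proof. □

We also need a standard continuity bound.

**Lemma 4.** *If the pairs $(X,Y)$ and $(X',Y')$ have total variation distance at most $\varepsilon$, and $X,X'$ take values in a set of size at most $2^b$, then $|H(X\mid Y)-H(X'\mid Y')|\le\varepsilon b+1$.*

*Proof.* The two laws are mixtures that share a component of weight $1-\varepsilon$. Let $H_0$ be the conditional entropy under that component. Conditioning on the bit that selects the component shows that both conditional entropies lie between $(1-\varepsilon)H_0$ and $(1-\varepsilon)H_0+\varepsilon b+1$. □

## 3 Lower bound for non-adaptive algorithms

This section proves Theorem 1 and Corollary 1. We take $c$ sufficiently small and then $\kappa$ sufficiently large.

### 3.1 The hard stream

If $S>n$, then $k\le q\le S$. The concave function $q\log(2S/q)$ is at least $k\Lambda$ at both ends of this interval, so the theorem holds. Assume from now on that $S\le n$, and suppose for a contradiction that
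$$q\ell<ck\Lambda\qquad\text{and}\qquad q^2\ell<c^2k\Lambda\,\frac{\log L}{\log n}.\tag{3}$$

On a stream that just inserts a random $u\in U$, the algorithm recovers $u$ with probability at least $3/4$. Hence $Sw\ge k\Lambda/2$. Also $ktw\ge k\Lambda$, so $qw\ge k\Lambda/2$. Set
$$T=\left\lceil\frac Sq\right\rceil,\quad J=\left\lceil\frac{13qw}{k\Lambda}\right\rceil\le\frac{15qw}{k\Lambda},\quad r=\left\lceil Sw(Jk\Lambda)^2\right\rceil,\quad h=\lceil\log(2r)+5q\ell J\rceil.$$

Since $\log D=O(\ell)$, the first part of (3) gives $J\log D=O(cw)\le\log n$. So the hard signal and the vectors $N_j$ and $Z^P$ have entries in $[0,2n]$. Since $k\Lambda\le n$, we also get $r=O(n^3\log^3n)$ and $h=O(n\log n)$. The second part of (3) gives $5q\ell J\le(\log L)/10$, so $2^h\le4rL^{1/10}$.

For each dyadic interval $B\subseteq\{1,\dots,2^h\}$, draw an independent uniform vector $\xi_B\in\{0,\dots,n^4-1\}^n$. Put $y_0=0$ and $y_\tau=\sum_{B\ni\tau}\xi_B$. The stream begins with $2^h$ rounds, and round $\tau$ has two phases.

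1. *Insertion.* Draw independent uniform $u_{\tau,1},\dots,u_{\tau,J}\in U$. Add $X_\tau=\sum_lD^lu_{\tau,l}$, using $kJ$ updates.
2. *Reset.* Add $v_\tau=y_\tau-y_{\tau-1}-X_\tau$, one coordinate at a time in a fixed order.

After these rounds the vector is $V=y_{2^h}$. Let $\sigma$ be the memory at that moment, read as an integer. Finally, draw an independent hard signal $x$ and add $x-V$, one coordinate at a time.

The stream is strict, and its entries are at most $(h+1)n^4+2n\le n^6$. Its length is at most
$$2^h(kJ+n)+n=O(L^{1/10}n^4\log^4n)\le L.$$
Its distribution does not depend on the coins. We may therefore fix the coins so that the algorithm succeeds with probability at least $3/4$ over the stream. The answer is then a function of
$$Y(x)=(\sigma,\ x-V).$$
This is an additive channel, because $(\sigma,V)$ is independent of $x$. For the rest of the section, $\Phi$ refers to this channel.

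### 3.2 The channel is local

Put two elements of $U$ in the same class if the cells probed by their $k$ indices form the same set. Each such set has at most $q$ cells, so
$$|\mathcal P|\le(eS/q)^q\le2^{2q\ell}.\tag{4}$$

Let $X$ have entries in $\{0,\dots,2n\}$ and be independent of $\xi_B$. Counting the possible values of $\xi_B-X$ gives
$$I(X;\xi_B-X)=H(\xi_B-X)-H(\xi_B)\le n\log(1+2n^{-3})\le\frac1{h+1}.\tag{5}$$
Now $V$ is one of the $\xi_B$ plus an independent vector, and $\sigma$ has $Sw$ bits. Hence
$$\Phi(N_J)\le Sw+1.\tag{6}$$

**Lemma 5.** *If $p_P\ge2^{-5q\ell}$, then $\Phi(Z^P)\le qw+4$.*

*Proof.* Let $F$ be the set of rounds $\tau$ in which all of $u_{\tau,1},\dots,u_{\tau,J}$ lie in $P$. Its size is binomial with mean $2^hp_P^J\ge2r$. By Chebyshev's inequality,
$$\Pr[|F|<r]\le2/r\le1/(Jk\Lambda).$$
Given $F$, the insertions of different rounds are independent, and $X_\tau$ is distributed as $Z^P$ for $\tau\in F$.

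If $|F|\ge r$, choose $\tau\in F$ uniformly and let $X^*=X_\tau$. Otherwise let $\tau=0$ and let $X^*$ be a fresh copy of $Z^P$. Then $X^*$ is distributed as $Z^P$ and is independent of $(F,\tau)$. In particular, conditioning on $(F,\tau)$ cannot decrease the mutual information between $X^*$ and any other variable.

We first show that
$$I(X^*;\ \sigma,\,X^*-V)\le qw+2.\tag{7}$$
Condition on $(F,\tau)$. Since $H(X^*)\le Jk\Lambda$, the case $|F|<r$ contributes at most 1 on average. In the other case, define:

- $\mathbf u$, the list of all vectors drawn in insertion phases other than that of round $\tau$;
- $\mathbf v$, the list of all the reset vectors;
- $\beta$, the contents of the cells of class $P$ just after the insertion phase of round $\tau$.

That phase changes no other cells, so $\sigma$ is a function of $(\mathbf u,\mathbf v,\beta)$. Also
$$V-X^*=\sum_{\tau'}v_{\tau'}+\sum_{\tau'\ne\tau}X_{\tau'}$$
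is a function of $(\mathbf u,\mathbf v)$. The list $\mathbf u$ is independent of $X^*$, and $\beta$ has at most $qw$ bits. So it is enough to show that $I(X^*;\mathbf v\mid\mathbf u)\le1$.

Given $\mathbf u$, the list $\mathbf v$ is determined by the vectors $y_{\tau'}-X^*\mathbf 1[\tau'\ge\tau]$. Partition $\{\tau,\dots,2^h\}$ into at most $h+1$ dyadic intervals. These vectors are determined by $\xi_B-X^*$ for the intervals $B$ of the partition, together with the remaining $\xi_B$. Since the $\xi_B$ are independent, (5) bounds the information by 1. This proves (7).

Next we show that $X^*$ is nearly independent of $(\sigma,V)$. For each value of $F$, the vectors $X_\tau$ are independent of each other and of $V$. Under this conditioning,
$$\sum_{\tau\in F}I(X_\tau;\sigma,V)\le H(\sigma)\le Sw.$$
When $|F|<r$, the fresh copy carries no information about $(\sigma,V)$. Hence
$$I(X^*;\sigma,V)\le Sw/r\le(Jk\Lambda)^{-2}.$$
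By Pinsker's inequality, $(X^*,\sigma,V)$ is within distance $1/(Jk\Lambda)$ of $(Z^P,\sigma,V)$, where $Z^P$ is drawn independently. The first components have the same law, supported on at most $2^{Jk\Lambda}$ points. By Lemma 4, $\Phi(Z^P)$ exceeds the left side of (7) by at most 2. □

*Proof of Theorem 1.* By (4), the classes not covered by Lemma 5 have total probability at most $2^{-3q\ell}\le1/8$. For them we use $\Phi(Z^P)\le Jk\Lambda$. Combining Lemmas 2, 3 and 5 with (2), (4) and (6), we get
$$\frac{Jk\Lambda}2\le2Jq\ell+(qw+4)+\frac{Jk\Lambda}8+\frac{Sw+1}T.$$
By (3), the first term on the right is at most $Jk\Lambda/8$. The last term is at most $qw+1$. Thus $Jk\Lambda/4\le2qw+5\le3qw$, which contradicts $Jk\Lambda\ge13qw$. □

*Proof of Corollary 1.* For these $L$, the minimum in Theorem 1 is its first term. Suppose $S\le ak\Lambda$, and put $\theta=q/(k\Lambda)$. Then $\theta\log(2a/\theta)\ge c$. The left side tends to zero with $\theta$, so $\theta=\Omega(1)$. Finally, $t\ge q/k=\theta\Lambda$. □

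## 4 Lower bound for real matrices

*Proof of Theorem 3.* Let $\ell=\log(2m/q)$ and $T=\lceil m/q\rceil$, and let $J$ be arbitrary. Add to the hard signal a vector $g$ of independent centered Gaussians with standard deviation $1/(5n)$. By Markov's inequality, with probability at least $0.95$,
$$\|g\|_1\le4\le kD^j/(8(C+1)).$$
Fix a matrix $A$ for which the decoder succeeds with probability at least $3/4$ on this distribution. Then Lemma 2 applies to the channel $Y(x)=Ax+Ag$.

Classify $u\in U$ by the union of the supports of its $k$ columns. As in (4), there are at most $2^{2q\ell}$ classes.

Observing $Y(X)$ is equivalent to observing the orthogonal projection of $X+g$ onto the row space of $A$. Suppose that $\|X\|_\infty\le2D^J$ and that the values of $AX$ span at most $d$ dimensions. Then so do the projections of $X$, and the capacity bound for the Gaussian channel gives
$$\Phi(X)\le\frac d2\log(1+100n^3D^{2J})\le d\,(J\log D+O(\log n)).$$
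We may take $d=q$ for $Z^P$ and $d=m$ for $N_J$. By Lemma 3,
$$Jk\Lambda/2\le2Jq\ell+2q\,(J\log D+O(\log n)).$$
Divide by $J$ and let $J\to\infty$. As $\log D=O(\ell)$, we obtain $k\Lambda=O(q\ell)$. The last claim follows as in Corollary 1. □

## 5 A matching upper bound

This section proves Theorem 2. Let
$$z=\lfloor S^{1/27}\rfloor,\qquad m=1+\lceil\log n/\log z\rceil.$$
For large $n$ we have $z\ge k\log n$ and $m\le3\log n/\log z\le\log n$. We first describe a simple sketch in which each index affects $m$ counters. We then maintain it with fewer than $m$ probes when the stream is short.

### 5.1 The sketch

Hash the indices $0,\dots,n-1$ at random into $z^{17}$ buckets. Let $d_0(i)=1$, and let $d_1(i),\dots,d_{m-1}(i)$ be the digits of $i$ in base $z$. Each bucket has $m$ counters $c_j=\sum_id_j(i)x_i$, where the sum is over its indices.

**Lemma 6.** *For each $x$, with probability $1-O(1/z)$ the counters yield a heavy hitter and a vector satisfying (1).*

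*Proof.* Let $E=\mathrm{Err}_k(x)$. Call an index *large* if it is among the $k$ largest in magnitude or if $|x_i|>E/z^8$. There are at most $2z^8$ large indices. With probability at least $1-2/z$, no two share a bucket.

Let $\nu_b$ be the $\ell_1$ mass of the other indices in bucket $b$. The expectation of $\sum_b\nu_b^2$ is at most $E^2/z^8+E^2/z^{17}$. So with probability at least $1-2/z^2$, every $\nu_b$ is at most $E/z^3$. Assume both events.

In each bucket with $c_0\ne0$, round the ratios $c_j/c_0$ to integers. If they are the digits of an index $i$ in that bucket, set $x'_i=c_0$. Set all other entries of $x'$ to zero.

If $|c_0|>2E/z^2$, then the bucket contains a large index $i$, and $|c_j-d_j(i)c_0|\le E/z^2$ for all $j$. So $i$ is identified correctly, and all errors in the bucket are at most $E/z^3$. Otherwise every entry of $x$ in the bucket has magnitude at most $3E/z^2$. In both cases the errors are at most $5E/z^2$.

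The largest entry of $x'$ in magnitude therefore gives a heavy hitter. Keeping the $k$ largest entries gives $\hat x$ with
$$\|x-\hat x\|_1\le E+3k\|x-x'\|_\infty\le(1+15/z)E\le CE.\qquad\square$$

### 5.2 Maintaining one bucket

Let $\gamma$ be a large constant and put $t=\lceil\gamma\sqrt{\log L/\log z}\rceil$.

**Lemma 7.** *Suppose $t<m$. There is a non-adaptive algorithm with space $O(z^9)$ and update time $O(t)$ that, on any stream of length at most $L$, reports the counters of one bucket with probability at least $1-1/L$.*

*Proof.* Split the counters into $G=\lceil m/t\rceil$ groups of size at most $t$. From $L\ge n$, $(\log z)^3\le\log n$ and $t<m$ we obtain
$$G\le6t/\gamma^2,\qquad \gamma\log z\le t\le z,\qquad\log L\le t\log n\le z^2.\tag{8}$$
Put $W=z^8$ and $R=\lceil8W/t\rceil$. Counters and buffered values are kept modulo $n^9$, which is enough to determine the true counters.

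An *entry* is either blank or holds an index and a value. A *slot* consists of $t$ entries and a header. All random choices below are uniform and independent. They are made once for each index, so a repeated index repeats its choices.

**Epochs.** The stream is divided into epochs, numbered from 1. The algorithm keeps the epoch number and a clock of $\lambda=2\lceil30\log L\rceil$ bits. Each index has a random position in $[W]$. If the position is at most $\lambda$, an update to that index sets the corresponding bit. Once $\lambda/2$ bits are set, the epoch is *complete* and the clock is cleared.

**Storing an update.** There are two *sides*. Each has a primary table of $R$ slots, a secondary table of $z^3$ entries, and a stash of $t$ entries. In each epoch one side *collects* and the other *drains*, and the roles alternate.

Each index has a list of $t$ random primary entries and a list of $t$ random secondary entries. An update $(i,\Delta)$ scans the collecting side in this order: its primary list, its secondary list, the stash. It adds $\Delta$ to the first entry that is blank or already holds $i$. If there is no such entry, the algorithm fails.

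**Draining the primary table.** There are also pools $1,\dots,G$, each with $4R$ slots that are flagged full or empty. We call the contents of a slot a *packet*, even if all its entries are blank. Each index has a random task $(g,\alpha,\beta)\in\{0,\dots,G\}\times[4R]\times[4R]$, performed at each of its updates.

- If $g=0$, check that $\alpha\le R$, that slot $\alpha$ of the draining primary table has not been cleared in this epoch, and that slot $\beta$ of pool 1 is empty. If so, move the packet there. *Clear* the source by blanking its entries and writing the epoch number in its header.
- If $1\le g<G$, check that slot $\alpha$ of pool $g$ is full and slot $\beta$ of pool $g+1$ is empty. If so, apply the packet's updates to counter group $g$ and move the packet.
- If $g=G$ and slot $\alpha$ of pool $G$ is full, apply its packet to group $G$ and discard it.

**Draining the other entries.** Each secondary or stash entry carries $G$ mark bits. Each index has a second random task, which names one such entry and one group. If the entry is nonblank on the draining side and the group is unmarked, the entry is applied to that group and the mark is set. When all marks are set, the entry and its marks are erased.

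**Cost.** An entry takes $O(1)$ cells. By (8), a slot, the clock and the epoch number take $O(t)$ cells each. An update probes every location it might need, on both sides. These $O(t)$ cells depend only on its index. The space is $O(GRt+z^3)=O(z^9)$.

The position or marks of a stored entry show which groups it has not yet reached. A query applies these outstanding contributions. It remains to bound the probability of failure. Each bad event below has probability at most $L^{-4}$, and there are $O(L)$ of them.

*Step 1: epoch lengths.* Fix a starting time. By the Chernoff bound, the next $\lfloor W/4\rfloor$ distinct indices set $\lambda/2$ bits with probability at most $e^{-\lambda/12}$. The next $2W$ distinct indices leave $\lambda/2$ bits unset with probability at most $2^\lambda e^{-\lambda}$. So we may assume that every epoch has at most $2W$ distinct indices, and every complete epoch has at least $W/4$. Fix the clock positions, and with them the epochs.

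*Step 2: the tasks are well spread.* Fix a complete epoch. There are at most $2z^4$ possible second tasks. All of them occur, except with probability $2z^4e^{-z^4/8}$. So we may assume that the collecting secondary table and stash are blank at the start of each epoch.

We may also assume the following for each complete epoch.

(∗) For every $g$ and all $A,B\subseteq[4R]$ of size at least $R/4$, some task of the epoch lies in $\{g\}\times A\times B$.

Indeed, one index has such a task with probability at least $1/(512G)$. So (∗) fails with probability at most
$$(G+1)\,2^{8R}\,e^{-W/(2048G)}\le e^{-W/t}\le L^{-4},$$
by (8) and the choice of $\gamma$. Fix all tasks. Since blank packets move like any others, this fixes every packet movement, independently of the primary and secondary lists.

*Step 3: packets keep moving.* Let $a_g(\rho)$ count the packets that have left pool $g$ by the end of epoch $\rho$. Here pool 0 means the primary tables, and $a_g(\rho)=0$ for $\rho\le0$. Note that $a_0$ increases by at most $R$ per epoch.

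Consider a complete epoch $\rho$ and $g\ge1$. At least $a_{g-1}(\rho-1)-a_g(\rho)$ packets stay in pool $g$ throughout the epoch. If $g<G$, at least $4R-a_g(\rho)+a_{g+1}(\rho-1)$ slots of pool $g+1$ stay empty throughout it. By (∗), these two numbers cannot both reach $R/4$. Hence
$$a_g(\rho)\ge\min\{a_{g-1}(\rho-1)-R/4,\ \ a_{g+1}(\rho-1)+3R\},$$
with the second term omitted when $g=G$. Induction on $\rho$ now gives
$$a_g(\rho)\ge a_0(\rho-g)-gR/4.$$
For the second term of the minimum, the induction uses $a_0(\rho-g-2)\ge a_0(\rho-g)-2R$.

In particular, $a_0(\rho)-a_1(\rho-1)\le2R+R/4$. So more than $R/4$ slots of pool 1 stay empty throughout epoch $\rho$. By (∗) with $g=0$, all but at most $R/4$ slots of the draining primary table are cleared in that epoch.

*Step 4: few indices overflow the primary table.* Fix an epoch. Call an entry of the collecting primary table *clean* if its slot was cleared in the previous epoch. In the first epoch, all entries are clean. By Steps 2 and 3, the clean entries form a fixed set containing at least $3/4$ of the table.

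Take the indices of the epoch in order of first occurrence. For the analysis, let each index *claim* the first entry on its primary list that is clean and not yet claimed, if there is one. By induction, every occupied clean entry has been claimed. To see this, note that a newly claimed entry is still blank, so the index takes it or an earlier entry of its list. Every earlier entry is unclean or already claimed. The same is true of all entries on the list of an index with no claim.

It follows that an index with a claim is stored in the primary table throughout the epoch. At most $2W\le Rt/4$ entries are ever claimed. Given the lists of the earlier indices, an index therefore has no claim with probability at most $2^{-t}$. By (8), the probability that $z^2$ indices overflow is at most
$$(2W2^{-t})^{z^2}\le L^{-4}.$$

*Step 5: the stash suffices.* Fix the primary lists. This fixes the overflowing indices of each epoch, of which there are at most $z^2$. The secondary table starts the epoch blank, so at most a $1/z$ fraction of it is ever occupied. Expose the secondary lists in order of first occurrence. Each index reaches the stash with conditional probability at most $z^{-t}$. The probability that $t$ indices do so is at most
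$$(z^2z^{-t})^t\le z^{-t^2/2}\le L^{-4}.$$
Otherwise the algorithm does not fail in this epoch. □

*Proof of Theorem 2.* For the upper bound, use the sketch of Lemma 6. If $t\ge m$, update its counters directly. Otherwise maintain each bucket by Lemma 7. The space is $O(z^{26})\le S$, and the failure probability is $O(1/z)+z^{17}/L=o(1)$. The update time is $O(\min\{m,t\})$, which is the claimed bound because $\log z=\Theta(\log S)$.

For the lower bound, note that (1) for any $k$ implies (1) for $k=1$. Restrict to the first $\lfloor n^{1/6}\rfloor$ coordinates and apply Theorem 1 with $k=1$. There $q\le t$, $\ell\le\log(2S)$ and $\Lambda=\Theta(\log n)$. □

## 6 Further discussions

Theorems 2 and 3 separate linear sketches from general non-adaptive algorithms. Take $k=1$, polylogarithmic space $S\ge\log^{30}n$, and $n\le L\le n^{O(1)}$. A linear sketch needs column sparsity $\Omega(\log n/\log\log n)$, while the optimal update time is $\Theta(\sqrt{\log n/\log\log n})$. The advantage disappears once $L\ge n^{\log n/\log\log n}$.

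Two cases remain open. First, our algorithm does not run in optimal space. For heavy hitters with $S=O(\log n)$ and streams of polynomial length, the update time lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$. Second, Corollary 1 uses streams whose length is exponential in $k$. For large $k$, we do not know how long a stream must be to force update time $\Omega(\log(n/k))$.
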